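\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{Def}{\begin{nummer}{\bf Definition.}\upshape}{\end{nummer}}
\newenvironment{Lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{Theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{Cor}{\begin{nummer}{\bf Corollary.}}{\end{nummer}}
\newenvironment{MyPar}[1]{\begin{nummer}{\bf #1.}\upshape}{\end{nummer}}
\newenvironment{Proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\def\MM{\mathcal M}
\def\Km{K\!m}
\def\KM{K\!M}
\def\leqm{\stackrel\times\leq}
\def\geqm{\stackrel\times\geq}
\def\eqm{\stackrel\times=}

\begin{document}

\title{\sc Discrete MDL versus Bayes Mixtures:\\
The Price of a Single Description}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We compare the code lengths of Minimum Description Length (MDL) and of
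Bayes mixtures in the universal setting, on the worst binary string of
length at most $n$. Two-part MDL over all computable measures loses
$(1+o(1))\log n$ bits against the mixture of the same class, and this
mixture loses as much again against Solomonoff's prior. This solves a
problem of Poland and Hutter. For one-part MDL, which uses the shortest
program, the answer depends on the machine model. With a one-way input
tape the loss is also $(1+o(1))\log n$. For Levin's monotone complexity
it is much smaller: we prove
\[
 \Km(x)\ \leq\ \KM(x)+O\Big(\sqrt{\log \KM(x)\cdot\log\log n}\Big),
\]
where $\KM$ is the code length of Solomonoff's prior. In particular, the
gap in the G\'acs--Day theorem is $O(\sqrt{\log n\,\log\log n})$.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Minimum Description Length, Bayes Mixture, Monotone Complexity,
Coding Theorem, Universal Induction, Algorithmic Information Theory.
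\end{quote}

\section{Introduction}

A Bayes mixture adds up all explanations of the data, whereas the MDL
principle keeps only the best one. How much is lost in this way? For
isolated finite objects, the coding theorem says that the loss is
bounded by a constant. Prediction, however, deals with initial parts of
sequences, and there the question is much harder.

Poland and Hutter \cite{PH04,PH05} studied MDL for countable model
classes. In the universal setting they arrived at the relations
\[
 \tilde\varrho\ \leqm\ \tilde\xi\ \leqm\ \varrho\ \eqm\ M .
\]
Here $\tilde\varrho$ and $\tilde\xi$ are the two-part MDL estimator and
the mixture for the computable measures, $\varrho$ is the two-part
estimator for the enumerable semimeasures, and $M$ is Solomonoff's prior.
They asked which of the two inequalities is proper
\cite[Problem 7.2]{PH04}.

Behind this question stands an older one, on {\it one-part} MDL. Levin
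\cite{Levin} conjectured that the length $\Km(x)$ of the shortest
monotone program for $x$ equals $\KM(x)=-\log M(x)$ up to a constant.
G\'acs \cite{Gacs} refuted this. For binary strings of length $n$, Day
\cite{Day} showed that the gap can be as large as
$(1-o(1))\log\log n$, see also \cite{SUV}. To our knowledge, the best
published upper bound is the classical $\log n+O(\log\log n)$. For an
infinite alphabet, a logarithmic gap does occur \cite{Gacs}.

Two definitions of a monotone machine are in use, and it turns out that
they must be kept apart. We obtain the following worst-case losses
against $M$.
\begin{center}
\begin{tabular}{ll}
\hline
two-part MDL, computable measures & $\log n+O(\log\log n)$\\
Bayes mixture, computable measures & $\log n+O(\log\log n)$\\
one-part MDL, one-way input tape & $\log n+O(\log\log n)$\\
one-part MDL, Levin's machines & $O(\sqrt{\log n\,\log\log n})$\\
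\hline
\end{tabular}
\end{center}
The first three lines are equalities, and the first and third hold even
against $\tilde\xi$. The last line is our main result. These quantities
are also the worst-case regrets of the un-normalized dynamic predictors
of \cite{PH04} under logarithmic loss, since that loss telescopes. The
expected square loss of MDL is a different matter, for which we refer to
\cite{PH04,PH05,Hutter,Milovanov,LMTY}.

We use several known ideas. The view of a monotone machine as an on-line
allocator of intervals comes from \cite{Gacs,Day,SUV}. The second half of
Theorem \ref{thLog} is a quantitative form of Putnam's diagonal argument
\cite{Putnam}. The mere unboundedness of $M/\tilde\xi$ can also be
deduced from V'yugin's randomized construction of sequences that are
random for no computable measure \cite{Vyugin}. Section \ref{secFill}
combines a Calder\'on--Zygmund stopping rule with a variant of the
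downcrossing inequality for martingales.

Section \ref{secPN} fixes the notation, and Section \ref{secLog} proves
the logarithmic gaps. The main theorem is stated in Section
\ref{secTok}, where we also build a first, fragmented code. Sections
\ref{secFill} and \ref{secRe} develop the means to join the fragments.
Section \ref{secMain} completes the proof, and Section \ref{secC}
concludes.

\section{Prerequisites and Notation}\label{secPN}

Strings are binary, and we regard them as {\it nodes} of a tree whose
root is the empty string $\epsilon$. The length of $x$ is $\ell(x)$. If
$x$ is a prefix of $y$, we write $x\preceq y$ and say that $y$ is {\it
below} $x$. This includes the case $y=x$. Two nodes are {\it comparable}
if one is below the other. Logarithms are binary, $K$ is prefix
complexity, and $f\leqm g$ means $f=O(g)$. For background see
\cite{LV,SUV}.

A semimeasure is a function $\nu\geq0$ with $\nu(\epsilon)\leq1$ and
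$\nu(x)\geq\nu(x0)+\nu(x1)$. It is a measure if both are equalities. Let
$\MM$ be the class of enumerable semimeasures and $\tilde\MM\subset\MM$
the class of computable measures. With $w_\nu=2^{-K(\nu)}$, put
\[
 \xi(x)=\sum_{\nu\in\MM}w_\nu\nu(x),\qquad
 \varrho(x)=\max_{\nu\in\MM}w_\nu\nu(x),
\]
and define $\tilde\xi,\tilde\varrho$ in the same way from $\tilde\MM$.
Then $\tilde\varrho\leq\tilde\xi\leq\xi\eqm\varrho\eqm M$.

\begin{Def}
A {\em monotone machine} is an enumerable set of pairs $(p,y)$ such that
comparable programs $p$ have comparable outputs $y$. A {\em tape machine}
is a Turing machine with one-way input and output tapes. It defines the
monotone machine of all $(p,y)$ such that at some moment exactly $p$ has
been read and $y$ has been written. The complexity of $x$ is the least
$\ell(p)$ in a pair $(p,y)$ with $y\succeq x$. We denote it by $\Km(x)$
for an optimal monotone machine and by $\Km'(x)$ for an optimal tape
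machine, and we set $m=2^{-\Km}$ and $m'=2^{-\Km'}$.
\end{Def}

The first notion is that of \cite{Levin,Day,SUV}, the second is used in
\cite{Hutter}. A tape machine cannot prolong the output of $p$ once it
has asked for a further bit. Hence its pairs can be listed so that
\begin{equation}\label{eqOrder}
 \mbox{$(p,y)$ is listed before $(p',y')$ whenever $p\prec p'$.}
\end{equation}

We need three standard facts. First,
\begin{equation}\label{eqChain}
 \tilde\varrho\ \leqm\ m'\ \leqm\ m\ \leqm\ M .
\end{equation}
The left inequality is arithmetic coding \cite[Prop.~7.1]{PH04}. It works
on a tape machine: replace $\nu$ by a positive rational-valued measure
$\nu'\geq\nu/2$, and read a new bit only if the bits read so far do not
determine the next symbol. Second, the point mass at $x0^\infty$ and the
coding theorem give
\begin{equation}\label{eqLen}
 \tilde\varrho(x)\ \geqm\ 2^{-K(x)}\ \geqm\ 2^{-K(\ell(x))}M(x).
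\end{equation}
Third, the nodes with $M(x)>2^{-k}$ form an enumerable tree which can be
covered on-line by $2^k$ growing paths. Thus
\begin{equation}\label{eqClassic}
 M(x)>2^{-k}\quad\Longrightarrow\quad \Km(x)\leq k+K(k)+O(1).
\end{equation}
The worst-case loss of $g$ against $f$ is
\[
 \Delta_n(f,g)=\max_{\ell(x)\leq n}\log\frac{f(x)}{g(x)} .
\]

\section{Two-Part MDL and Tape Machines}\label{secLog}

We begin with the logarithmic gaps. They all follow from the fact that
$\tilde\xi$ and $m'$ are as far from comparable as they can be.

\begin{Theorem}\label{thLog}
Both $\Delta_n(\tilde\xi,m')$ and $\Delta_n(m',\tilde\xi)$ are equal to
$\log n+O(\log\log n)$.
\end{Theorem}

\begin{Proof}
The upper bounds follow from (\ref{eqChain}) and (\ref{eqLen}).

$(i)$ {\it The lower bound on $\Delta_n(\tilde\xi,m')$.} Let $h$ be the
largest power of two with $h\log(4h)\leq n$. Using $\log(4h)$ bits per
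edge, we embed a tree of height $h$ with $4h$ children per node into the
binary tree. In this part of the proof, nodes are those of the embedded
tree. A node $y$ of height $i$ has the {\it quota}
$\theta(y)=2^i\theta_0$, where $\theta_0=2^{1-h}$. The root has quota 2.

We list the pairs of the optimal tape machine as in (\ref{eqOrder}).
Meanwhile we maintain a path of {\it open} nodes, which initially
consists of the root. The {\it mass} of a node is $\theta_0$ times the
number of leaves below it that have ever been opened. We repeatedly apply
the first applicable rule among the following.
\begin{enumerate}
\item Suppose that for some open $y$, a pair $(p,z)$ with $z\succeq y$
and $2^{-\ell(p)}\geq\theta(y)$ has been listed. Take the highest such
$y$, call $p$ its {\it witness}, and close all open nodes below $y$.
\item If the mass of some open node equals its quota, run the listing for
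one more step.
\item Open the next child of the lowest open node. If all its children
have been used, close the node instead.
\end{enumerate}
By rule 2 no mass exceeds its quota, and rule 3 is never applied to a
leaf.

Witnesses are pairwise incomparable. Indeed, suppose that $y$ and later
$y'$ obtain comparable witnesses $p$ and $p'$. Then $y$ and $y'$ are
comparable, so $y'\prec y$, and $y'$ was open when $y$ was closed. If
$p\preceq p'$, then $p$ would have served for $y'$ at that moment. If
$p'\prec p$, then by (\ref{eqOrder}) so would $p'$. Both contradict the
choice of $y$. Hence the weights $2^{-\ell(p)}$ of all witnesses add up
to at most 1.

Each child of a node closed by rule 3 has a witness or was closed by rule
3. By induction, the witnesses below a node $y$ closed by rule 3
therefore weigh at least $4h\cdot\theta(y)/2=2h\theta(y)$. In particular
the root is never closed. Now add up the quotas of all nodes ever opened.
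Those closed by rule 1 contribute at most 2, those closed by rule 3 at
most $1/(2h)$ for each height, and those still open less than 4. The
total is less than 7. Each opened leaf adds $\theta_0$ to $h+1$ masses.
So fewer than $7/(h\theta_0)$ leaves are opened.

An opened leaf $y$ is determined by $h$ and its ordinal number. The point
mass at $y0^\infty$ thus has weight $\geqm h\theta_02^{-K(h)}$. Rules 1
and 3 apply only finitely often, so some node $x$ finally stays open with
mass $\theta(x)$. For this node,
\[
 m'(x)<\theta(x)\qquad\mbox{and}\qquad
 \tilde\xi(x)\ \geqm\ h\,2^{-K(h)}\,\theta(x).
\]
Since $h\geqm n/\log n$ and $K(h)=O(\log\log n)$, the bound follows.

$(ii)$ {\it The lower bound on $\Delta_n(m',\tilde\xi)$.} We may assume
that $n$ is a power of two. For $\ell(x)\leq n$ let $\zeta(x)$ be the sum
of $\xi(y)$ over all $y\succeq x$ of length $n$. This function is
additive and enumerable, and $\tilde\xi\leq\zeta$. Consider a program
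which approximates $\zeta$ from below by additive functions. Whenever the
value at its current output exceeds $2/n$, it appends the bit with the
smaller value. The abandoned siblings are incomparable and have
$\zeta>1/n$, so this happens fewer than $n$ times. The final output $x$
satisfies $\tilde\xi(x)\leq2/n$ and
$\Km'(x)\leq K(n)+O(1)=O(\log\log n)$.
\end{Proof}

Combining the theorem with (\ref{eqChain}) and (\ref{eqLen}) gives:

\begin{Cor}
Each of $\Delta_n(\tilde\xi,\tilde\varrho)$,
$\Delta_n(\varrho,\tilde\xi)$, $\Delta_n(M,m')$ and
$\Delta_n(m',\tilde\varrho)$ equals $\log n+O(\log\log n)$. In
particular, both inequalities in \cite[Problem 7.2]{PH04} are proper.
\end{Cor}

The last of these four gaps corrects the relation $m\eqm\tilde\varrho$
stated in \cite[(14)]{PH04}. A shortest program may print only finitely
many symbols, and then it does not define a measure.

\section{One-Part MDL and a Hierarchy of Tokens}\label{secTok}

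The first part of the preceding proof depends on (\ref{eqOrder}). A
general monotone machine can use many long programs first, and assign an
output to their common prefix later. We show that this freedom removes
most of the gap.

\begin{Theorem}\label{thMain}
For all strings $x$,
\[
 \Km(x)\ \leq\ \KM(x)+
 O\Big(\sqrt{\log\big(\KM(x)+2\big)\cdot\log\log\big(\ell(x)+4\big)}\Big).
\]
In particular, $\Delta_n(M,m)=O(\sqrt{\log n\,\log\log n})$.
\end{Theorem}

We describe machines by {\it claims}. A claim is a pair of a node and a
half-open rational subinterval of $[0,V)$. An enumerable set of claims is
{\it consistent} if intersecting intervals always have comparable nodes.
Every interval in $[0,1)$ contains a dyadic one of at least a quarter of
its length. So if $x$ claims an interval of length $H$ in a consistent
set that has a self-delimiting description of $d$ bits, then
\begin{equation}\label{eqClaim}
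 \Km(x)\ \leq\ \log(V/H)+d+O(1).
\end{equation}

The bound (\ref{eqClassic}) uses separate space for each interval size.
To do better, the small intervals must be packed into the large ones with
almost no gaps. In this section we achieve such a packing, at the price
that the space of a node may be split into polynomially many pieces.
Later we rearrange the pieces so that many of them become adjacent.

Until Section \ref{secMain} we fix $n=2^\lambda$, with $\lambda$ larger
than an absolute constant, and an integer $N$ with
$12\lambda\leq N\leq10n$. All nodes have length less than $n$. Put
\[
 A=n^4,\qquad R=n^6,\qquad V=2^{N+2},
\]
and define $L$ by $R^L\leq V<R^{L+1}$. Let $q_i=R^i$ for $0\leq i<L$, and
$q_L=V$. Note that $L\leq2n/\lambda$, so $(1+3/n)^L\leq2$. We approximate
$M$ from below by a computable nondecreasing sequence of rational
semimeasures $M_t$, and write $r(y)$ for the current value of
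$\lfloor2^NM_t(y)\rfloor$. Thus $r(y)\geq r(y0)+r(y1)$ at all times.

\begin{MyPar}{Construction}
A {\em token} of level $i$ is an interval $[uq_i,(u+1)q_i)$, with $u$ an
integer, together with a node, its {\em label}. We call the token below
$x$ if its label is. Let $\#_i(x)$ be the current number of level-$i$
tokens below $x$. Initially there is only the token $[0,V)$ of level $L$,
with label $\epsilon$. At each level $i<L$ the following rules apply,
where a cell is a possible position of a level-$i$ token.

{\it Blocks.} A block consists of $A$ consecutive cells. When $r(x)$
first reaches $8Aq_i$, we check whether $\#_i(x)<A$, treating parents
before children. If so, $x$ becomes the {\em owner} of a block. If some
prefix of $x$ owns an entirely empty block, it hands this block over to
$x$. Otherwise $A$ new cells are demanded on behalf of $x$.

{\it Placing tokens.} A block with current owner $x$ receives those
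level-$i$ tokens which raise $\#_i(x)$ to the values $2A+1,\ldots,3A$.
Any other new level-$i$ token demands one cell on behalf of its label.

{\it Meeting demands.} If $i=L-1$, we use the next free cells of $[0,V)$.
Otherwise a demand on behalf of $y$ is {\em booked} to the shortest
prefix $z$ of $y$ to which fewer than $nR$ cells of this level have been
booked, or to $z=y$ if there is no such prefix. It receives the next free
cells of the latest level-$(i+1)$ token with label $z$. If there is no
such token, or not enough room in it, a new one is created first.
\end{MyPar}

Tokens arise only from the last rule, so there are none of level 0. Every
token of level $i<L$ lies in an older token of level $i+1$ whose label is
a prefix of its own. Let each token be claimed by its label, and each
block by all of its successive owners.

\begin{Lemma}\label{lemTok}
The construction is well defined, fits into $[0,V)$, and its claims are
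consistent. Moreover:

$(i)$ At each level the set of labels is closed under prefixes, and no
node labels more than $2n$ tokens.

$(ii)$ Suppose that $s<L$, that $r(x)$ reaches $8Aq_s$, and that $x$
claims no interval of length at least $Aq_s$. Then finally
$\#_s(x)\geq A$, and $x$ is never a label at a level greater than $s$.
\end{Lemma}

\begin{Proof}
Allow the top token to overflow for the moment. If $x\prec y$ both own
blocks of level $i$, then the block of $x$ is not empty and
\begin{equation}\label{eqSep}
 \#_i(x)>\#_i(y)+A .
\end{equation}
Indeed, when $y$ obtains its block, no node strictly below $y$ has one,
and by induction at most one prefix of $y$ owns an empty block. That
block is handed over. For the remaining owners $x\prec y$ we have
$\#_i(x)>2A$, while $\#_i(y)<A$. Afterwards the difference cannot
decrease.

By (\ref{eqSep}), no token is due in two blocks. Also, a path contains at
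most three owners of non-full blocks of level $i$, since these have
$\#_i<3A$. The claims are consistent because intersecting tokens and
blocks are nested, and the nodes only get longer as we go inwards.

A node is used for booking only after its parent, so the labels are
closed under prefixes. By induction on the level, at most
$(nR+A)+(2n+A)$ cells are booked to a node $z$, where the second term
covers the demands on behalf of $z$ itself. In every token with label $z$
except the latest, more than $R-A$ cells are taken. This gives $(i)$.
Assertion $(ii)$ is immediate from the rule for blocks and from
$q_{s+1}\geq Aq_s$.

It remains to bound the space. Let $W_i(v)$ be the total length of the
empty cells in blocks of levels less than $i$ with owners below $v$. We
show by induction on $i$ that
\begin{equation}\label{eqW}
 W_i(v)\leq r(v).
\end{equation}
Clearly $W_0=0$. For the step from $i$ to $i+1$, let $X$ consist of the
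topmost owners below $v$ of non-full level-$i$ blocks, and let $x\in X$.
The owners below $x$ of such blocks form at most three antichains, and
each owner has $r\geq8Aq_i$. So these blocks have total length at most
$3r(x)/8$. Next consider the blocks of lower levels whose owners are
comparable with $x$. Their empty cells are disjoint, and they lie in
level-$i$ tokens with labels comparable with $x$. These tokens have total
length at most $(3A+2n^2)q_i\leq r(x)/2$. All other empty cells counted
by $W_{i+1}(v)$ are counted by some $W_i(u)$, where $u$ is a topmost node
below $v$ that is incomparable with all of $X$. These nodes $u$ and the
set $X$ together form an antichain. This proves (\ref{eqW}).

Let $Y_i$ be the total length of the level-$i$ tokens, and $E_i$ that of
the empty cells in level-$i$ blocks. The space demanded at level $i$ is
$Y_i+E_i$. For $i<L-1$, each label of level $i+1$ other than $\epsilon$
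is a child of a node with at least $nR$ booked cells. Hence
\[
 Y_{i+1}\leq\Big(\frac{R}{R-A}+\frac2n\Big)(Y_i+E_i)+q_{i+1}
 \leq\Big(1+\frac3n\Big)(Y_i+E_i)+q_{i+1}.
\]
We have $Y_0=0$, and $\sum_iE_i\leq2^N$ by (\ref{eqW}). Therefore
$Y_{L-1}+E_{L-1}\leq2(2^N+2q_{L-1})\leq V$.
\end{Proof}

\section{Filling Nested Intervals}\label{secFill}

In order to collect the tokens of a node in one place, we have to reserve
cells before the tokens arrive. We do this for all nodes at once, in
nested intervals. Some nodes will then receive too few tokens. Their
cells can be filled with tokens from elsewhere, but this spoils the
intervals of all nodes which are not above those tokens. The following
lemma resolves the conflict for every node whose tokens are spread over
$P=2\lambda(\lambda+1)$ rounds.

We are given a number $\Lambda>0$, a node $v$, and nonnegative integer
{\it weights} $a(y)\geq a(y0)+a(y1)$ on the nodes below $v$. Tokens below
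$v$ arrive one by one. They are grouped into rounds, and the end of each
round is announced. An algorithm may open {\it arrays} of consecutive
unit cells. It either {\it absorbs} an arriving token into an empty cell,
or lets it pass. It may also claim for a node $y$ an interval of
$a(y)>0$ cells, provided that all tokens in it are below $y$. No token is
put into a claimed cell afterwards, and intersecting claims must have
comparable nodes.

\begin{Lemma}\label{lemFill}
There is an algorithm with the following properties at all times.

$(i)$ If $S$ tokens have arrived, the arrays have total length at most
$a(v)+4S/\Lambda$.

$(ii)$ At most $a(v)/n$ cells are claimed and empty.

$(iii)$ Let $a(x)>0$, and let $S_x$ tokens below $x$ have arrived. If
each of $P$ completed rounds contained at least
$(\Lambda+3P)a(x)+4S_x/\Lambda$ tokens below $x$, then $x$ has claimed.
\end{Lemma}

\begin{Proof}
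{\it The algorithm.} For $g=0,\ldots,\lambda$, cut the range of lengths
$0,\ldots,n-1$ into $2^g$ equal {\it bands}. A {\it frame} of generation
$g$ has as its {\it members} a connected set of nodes of positive weight
within one such band. It has an array of $a(u)$ cells, where $u$ is its
top member. Each member $y$ has an interval $I(y)$ of $a(y)$ cells in this
array, and children have disjoint subintervals of their parent's
interval. Each member also has a counter $\gamma(y)$, which is 0 in a new
frame. We start with one frame of generation 0, containing all nodes of
positive weight.

Call a cell {\it open} if it is empty and unclaimed. An open cell {\it
belongs} to the lowest member whose interval contains it, if there is
one. An arriving token is absorbed into an open cell belonging to the
longest possible prefix of its label. If there is no such cell, it
passes.

At the end of a round, let $\alpha(y)$ count the tokens of this round that
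were absorbed into cells belonging to $y$. Let $f(y)$ be the number of
tokens of this round below $y$, minus $\sum_{z\succeq y}\alpha(z)$. A
member $y$ is {\it active} if $f(y)\geq\Lambda a(y)$, and {\it starved} if
$f(y)=0$. Observe that open cells can now belong only to starved members.
We perform three steps in each existing frame.
\begin{enumerate}
\item Every member below an active member of this frame is {\it
promoted}, that is, its counter increases by one.
\item Call $u$ a {\it head} if it is a topmost member with more than
$2^{-\gamma(u)}a(u)$ open cells in $I(u)$. All members below a head $u$
leave the frame. They are cut along the bands of the next generation, and
each connected piece becomes a new frame. This takes at most $2a(u)$ new
cells.
\item Every remaining member $y$ with $\gamma(y)=2\lambda$ claims $I(y)$
and leaves for good.
\end{enumerate}
Between rounds, each node is a member of at most one frame, and the
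members of a frame are connected. Their counters are less than $2\lambda$
and do not decrease as we go down. Each $I(y)$ has at most
$2^{-\gamma(y)}a(y)$ open cells. It follows that a head must just have
been promoted. A frame of generation $\lambda$ has one member, which has
no open cells when it is active. So there are no heads in this
generation.

While $y$ is a member, only tokens below $y$ enter $I(y)$. Hence the
claims are legal. Each node claims at most once, so the number of claimed
empty cells is at most $2^{-2\lambda}\sum_ya(y)\leq a(v)/n$. This is
$(ii)$.

{\it The weight of the heads.} Fix a round. The {\it cause} of a head $u$
is the topmost active member $x\preceq u$ of its frame. We show that for
every node $z$,
\begin{equation}\label{eqHeads}
 \sum_{u:\ {\rm cause\ below}\ z}a(u)\ \leq\
 \frac2\Lambda\cdot(\mbox{number of tokens of this round below }z).
\end{equation}
Let $Z_u$ be the set of topmost starved members below $u$ in its frame,
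and let $a(Z_u)$ be their total weight. Let $\gamma$ be the old counter of
$u$. All open cells of $I(u)$ lie in the intervals of $Z_u$, so there are
at most $2^{-\gamma}a(Z_u)$ of them. As $u$ is a head, there are more than
$2^{-\gamma-1}a(u)$. Hence $a(u)<2a(Z_u)$.

Put $\varphi(y)=\min\{f(y),\Lambda a(y)\}$ and
\[
 \delta(y)=\varphi(y)+\alpha(y)-\varphi(y0)-\varphi(y1).
\]
Since $f(y0)+f(y1)\leq f(y)+\alpha(y)$ and $a(y0)+a(y1)\leq a(y)$, we have
$\delta\geq0$. The sum of $\delta$ below $z$ telescopes to
$\varphi(z)+\sum_{y\succeq z}\alpha(y)$. This is at most the number of
tokens of the round below $z$.

Now fix a cause $x$, and let $Z$ be the union of the sets $Z_u$ over its
heads. This is an antichain. Let $U_x$ consist of all $y$ with
$x\preceq y\prec w$ for some $w\in Z$. The children of $U_x$ that lie
outside $U_x$ form an antichain containing $Z$. As $\varphi$ vanishes on
$Z$ and $\varphi(x)=\Lambda a(x)$, telescoping gives
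\[
 \sum_{y\in U_x}\delta(y)\ \geq\ \Lambda a(x)-\Lambda\big(a(x)-a(Z)\big)
 \ =\ \Lambda a(Z).
\]
The set $U_x$ consists of members of the frame of $x$, and distinct causes
in one frame are incomparable. So the sets $U_x$ are disjoint, and
(\ref{eqHeads}) follows. Taking $z=v$ and summing over the rounds yields
$(i)$.

{\it Progress.} Suppose that $x$ has not claimed. It has then been
promoted at most $2\lambda$ times in each generation, and fewer times in
its current one. So it has been promoted, and hence active, fewer than
$P$ times.

We count the cells that have ever belonged to nodes below $x$. At most
$(\lambda+1)a(x)$ of them lie in the successive intervals $I(x)$. The
others lie in frames whose top is strictly below $x$. By (\ref{eqHeads}),
heads with a cause below $x$ have created at most $4S_x/\Lambda$ such
cells. If such a frame comes from a head with a cause strictly above $x$,
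then $x$ was a member of the same frame as the head, and was promoted in
that round. Such a round contributes at most $2a(x)$ cells, because the
new tops form two antichains.

Thus at most $3Pa(x)+4S_x/\Lambda$ tokens have been absorbed into cells
belonging to nodes below $x$. So $x$ was active in every round that
contained as many tokens as required in $(iii)$. There are therefore
fewer than $P$ such rounds.
\end{Proof}

\section{Rearrangements}\label{secRe}

We now run the construction of Section \ref{secTok} unchanged in the
background, and give its tokens new positions. Fix levels
$0\leq b<e\leq L$. We call the level-$b$ tokens {\it items} and the
level-$e$ tokens {\it containers}. Originally a container has $Q=q_e/q_b$
positions for items, its {\it slots}. A slot is {\it unused} as long as no
item has been created in it.

\begin{Def}
A {\em rearrangement} for $(b,e)$ divides each container into $(1+1/n)Q$
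equal cells. When an item is created, it is put into a cell of its own, in
any container whose label is a prefix of the item's label. An interval of
cells in a container may be claimed for a node $y$ that is comparable with
the container's label. All items ever put into this interval must be below
$y$, and intersecting claims must have comparable nodes.
\end{Def}

\begin{Lemma}\label{lemStack}
Computable rearrangements for $(i_0,i_1),(i_1,i_2),\ldots,(i_u,L)$
together define a consistent set of claims in $[0,V)$. In it, a cell for
level-$b$ items has length at least $q_b/2$.
\end{Lemma}

\begin{Proof}
Identify the top container with $[0,V)$, and every other container with
the cell that it occupies as an item of the next rearrangement. The
lengths shrink by a factor of at most $(1+1/n)^L\leq2$. Suppose that a
claim for $y'$ in a container $C$ meets a claim for $y$ in a higher
rearrangement. Then $C$ lies in an item of the latter claim, so the label
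of $C$ is below $y$. As $y'$ is comparable with this label, it is
comparable with $y$.
\end{Proof}

The next lemma lets us move items between containers. A {\it request} asks
for $u$ consecutive cells on behalf of a node $v$. It is {\it paid} with
$u$ slots that have not paid before and lie in containers with labels
$\preceq v$. The {\it load} of a container is the total size of the
requests sent to it. The {\it greedy rule} sends a request to a container
with the longest label $\preceq v$ among those of load less than $Q$. Ties
go to the oldest container.

\begin{Lemma}\label{lemGreedy}
If all requests are paid, the greedy rule always finds a container.
\end{Lemma}

\begin{Proof}
Give each container $\max\{0,Q-{\rm load}\}$ vacancies. We maintain an
injection from the slots that have not yet paid to the vacancies, such
that the container label of the image is a prefix of that of the slot. On
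a new container we take the identity. A request of size $u$ releases $u$
vacancies with labels $\preceq v$, so the rule finds a container $C$. The
labels of the released vacancies are prefixes of the label of $C$. At most
$u$ vacancies of $C$ disappear, and the slots mapped to them can be
redirected to the released vacancies that remain.
\end{Proof}

\begin{MyPar}{Clocks and Windows}\label{parClock}
Let $e\geq b+2$. The {\em plain distribution} treats each item as a
request of size one on behalf of its label, paid with its own slot, and
applies the greedy rule. It defines the {\em $(b,e)$-clock} $\tau$ as
follows. If $y$ labels a container, then $\tau(y)=\infty$. Otherwise let
$d(y)$ be the number of prefixes of $y$ that label containers, and put
\[
 \tau(y)=d(y)R^4+\sum_{C:\ {\rm label}(C)\preceq y}
 \Big(1+\Big\lfloor\frac{q_b\,{\rm load}(C)}{q_{e-2}}\Big\rfloor\Big).
\]
The sum is at most $2n^2(1+R^3)<R^4$. So finite readings are less than
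$R^5=2^\omega$, where $\omega=30\lambda$. Readings never decrease. An item
counts as created at the reading just before it is distributed. Since
labels are closed under prefixes, we have two properties.

(a) If $v\preceq y$, and either $\tau(v)<\infty$ or
$\lfloor\tau(y)/R^4\rfloor\leq\ell(v)$, then $\tau(v)=\tau(y)$.

(b) All items below $x$ created at the same finite reading of $\tau(x)$ go
to the same container. If $e=b+2$, there is at most one such item.

For (b), note that $\tau(x)$ advances whenever a container with label
$\preceq x$ appears or becomes full. If $e=b+2$, it advances with every
item below $x$.

A {\em window} is a pair $(D,v)$, where $D\subseteq[0,2^\omega)$ is a
dyadic interval of integers and $\ell(v)=\lfloor\max D/R^4\rfloor$. It
contains the tokens below $v$, of any level, that are created while
$\tau(v)\in D$. It {\em ends} when $\tau(v)$ exceeds $\max D$. From (a) we
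obtain two further properties.

(c) A token is in at most one window of each size $|D|$.

(d) Suppose that currently $\tau(x)=\theta<\infty$. Each dyadic
$D\subseteq[0,\theta)$ has a window $(D,v)$ with $v\preceq x$. This window
has ended, and it contains all tokens below $x$ that were created while
$\tau(x)\in D$. Moreover, $[0,\theta)$ is a disjoint union of at most
$\omega$ dyadic intervals.
\end{MyPar}

For the rest of this section, take a second pair of levels with
\begin{equation}\label{eqLevels}
 b\leq b',\qquad b'+2\leq e'\leq e,\qquad\mbox{and}\quad
 e'<e\ \mbox{ unless }\ e=L .
\end{equation}
Windows will refer to the $(b',e')$-clock. We construct two families of
rearrangements for $(b,e)$. They are computable from $n$, $N$, the four
levels and an index in the family. To state what they achieve, let $x$ be
any node that is never a label at the levels $e'$ and $e$, and define
three quantities.
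\begin{itemize}
\item $F$ is the largest total length of level-$b$ tokens below $x$ created
at a single reading of the $(b,e)$-clock at $x$.
\item $F'$ is the same for level $b'$ and the $(b',e')$-clock.
\item $G$ is the largest total length, at any one time, of the unused slots
inside level-$b'$ tokens below $x$.
\end{itemize}
The first family exploits unused slots. Their future items can be sorted
in advance.

\begin{Lemma}\label{lemPre}
There are $O(\lambda)$ rearrangements such that, for each such $x$, one of
them claims for $x$ an interval of at least $(G-F')/(\omega q_b)$ cells.
\end{Lemma}

\begin{Proof}
There is one rearrangement for each window size. When a window $(D,v)$ of
this size ends, we take all unused slots in its level-$b'$ tokens. With
them we pay for one request on behalf of $v$. We assign the cells obtained
to these slots, in the lexicographic order of the labels of their
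level-$b'$ tokens. For each $y\succeq v$, the cells assigned to tokens
below $y$ are consecutive, and we claim them for $y$. An item created
later in one of these slots goes to the assigned cell. Every other item
makes a request of size one, paid with its own slot. All requests are
served by the greedy rule.

By (c), no slot pays twice. When a token of the window was created, $v$
was not a label at level $e'$. So the token lies in a level-$e'$ token
with label $\prec v$. This shows that the request is properly paid, and
that its size is at most $2n^2q_{e'}/q_b$. If $e'<e$, this is at most
$Q/n$, so no load exceeds $(1+1/n)Q$. If $e=L$, there are only $Q$ slots
in all. Hence we have a rearrangement.

Consider a moment at which $G$ is attained. The level-$b'$ tokens created
at the current reading contribute at most $F'$. By (d), the others lie in
at most $\omega$ windows that have ended. One of these contributes at
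least $(G-F')/\omega$, and the slots in question were already unused when
it ended.
\end{Proof}

The second family uses Lemma \ref{lemFill}. The first half of a window
provides the weights, and the second half provides the rounds.

\begin{Lemma}\label{lemSand}
There are an absolute constant $c$ and $O(\lambda^2)$ rearrangements with
the following property for each such $x$. If
$F\geq\lambda^c(F'+G+2n^2q_{b'})$, then one of them claims for $x$ an
interval of at least $F/(\lambda^cq_b)$ cells.
\end{Lemma}

\begin{Proof}
Put $\Gamma=32\omega^4P$ and $\Lambda=16\Gamma$. There is one
rearrangement for each choice of a window size and of a smaller power of
two, the round length.

{\it The rearrangement.} Items are sent to containers by the plain
distribution for $(b,e)$. The arrivals in each container are divided into
$\lambda+1$ consecutive {\it epochs}, of
\[
 Q/2,\ Q/4,\ \ldots,\ Q/n,\ Q/n
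\]
items. Within an epoch, we run one instance of Lemma \ref{lemFill} for
each window $(D,v)$ of the chosen size, using only the items of this epoch
in this window. The instance starts when the clock at $v$ has passed the
first half of $D$. Its weight $a(y)$ is the number of items below $y$ from
this half, divided by $2\Gamma\Lambda$ and rounded down. Its rounds are
the dyadic subintervals of the second half that have the chosen length.

Arrays are taken from the fresh cells of the container, from left to
right. At the end of the epoch all instances are abandoned, and their open
cells become {\it leftovers}. An item that is not absorbed by an instance
goes into a leftover cell if there is one, and into a fresh cell
otherwise.

{\it Space.} Consider an epoch of nominal size $u$. By (c) and Lemma
\ref{lemFill}$(i)$, its arrays have total length at most $u/4$. If the
epoch is completed, at least $3u/4$ of its items are therefore not
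absorbed. The previous epoch has left at most $u/2$ cells. So by
induction, the leftovers of each epoch are used up during the next one,
and at any time at most $3u/4$ of the cells taken are empty and unclaimed.
By Lemma \ref{lemFill}$(ii)$, at most $Q/(4n)$ cells of the container are
empty and claimed. Either the container holds at most $Q-u$ items, or this
is the last epoch and $u=Q/n$. In both cases $(1+1/n)Q$ cells suffice.

{\it The claim for $x$.} Let $\phi=(F'+G+2n^2q_{b'})/q_b\geq1$. At most
$\phi$ items below $x$ are created at one reading of the $(b',e')$-clock
at $x$. Indeed, such an item lies in a level-$b'$ token of one of three
kinds. Its label may be a proper prefix of $x$, and there are at most
$2n^2$ such tokens. It may be below $x$ and created at the same reading.
Or it is below $x$ and older, and then the item's slot was unused when the
reading began.

By (b), some epoch of some container has $S\geq F/((\lambda+1)q_b)$ items
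below $x$ in all. For large $c$, our assumption gives
$S\geq8\omega^2\Gamma\Lambda\phi$. Let $\mu(D)$ count those of these $S$
items that are created at readings in $D$, and let $\theta$ be the last
reading at which one is created. By (d), some dyadic interval in
$[0,\theta)$ has $\mu\geq(S-\phi)/\omega\geq S/(2\omega)$. Descend from it
to a single reading, always choosing the half with larger $\mu$. The at
most $\omega$ discarded halves together have $\mu\geq S/(4\omega)$. Hence
there is a dyadic $D\subseteq[0,\theta)$ both of whose halves have
$\mu\geq S/(4\omega^2)$. Its window ends before the epoch does, and in its
instance
\[
 \frac{S}{16\omega^2\Gamma\Lambda}\ \leq\ a(x)\ \leq\
 \frac{S}{2\Gamma\Lambda}.
\]

It remains to choose the round length. Let $D'$ be the second half of $D$,
and let $\sigma=S/(8\omega^3P)\geq\phi$. Call a dyadic subinterval of $D'$
heavy if $\mu>\sigma$. Then $D'$ is heavy, single readings are not, and
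there are at most $\omega\mu(D')/\sigma$ heavy intervals. So the maximal
non-heavy intervals partition $D'$ into at most $2\omega\mu(D')/\sigma$
parts. The parts with $\mu<\sigma/(4\omega)=S/\Gamma$ carry at most half
of $\mu(D')$. There are thus at least $\mu(D')/(2\sigma)\geq\omega P$
other parts, and $P$ of them have the same length. With this round length
there are $P$ completed rounds, each containing at least
\[
 S/\Gamma\ \geq\ (\Lambda+3P)a(x)+4S/\Lambda
\]
items below $x$. By Lemma \ref{lemFill}$(iii)$, $x$ claims $a(x)$ cells,
and $a(x)\geq F/(\lambda^cq_b)$ for large $c$.
\end{Proof}

\section{The Coding Bound}\label{secMain}

We apply the last two lemmas to nested ranges of levels around the scale
of $x$, each about $B$ times as long as the previous one. Every step loses
a factor $\lambda^{O(1)}$. On the other hand, a machine has to know only
one digit of the scale in base $B$. The square root comes from balancing
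these two costs.

\medskip\noindent{\bf Proof of Theorem \ref{thMain}.}
We may assume that $x$ is long. Let $n=2^\lambda$ be the least power of
two exceeding $\ell(x)$, and let $k=\lceil\KM(x)\rceil+1\leq2n$. If
$k\leq12\lambda$, the theorem follows from (\ref{eqClassic}). So let
$k>12\lambda$, and put $\kappa=\lceil\log k\rceil+1$. Choose
$N\in[2^\kappa,2^\kappa+6\lambda)$ such that
\[
 2^{N-k}=8AR^s\quad\mbox{for an integer }s.
\]
Then $12\lambda\leq N\leq10n$ and $1\leq s\leq L-2$. The pair $(n,N)$ has a
description of $O(\log\lambda)$ bits. As $M(x)>2^{-k}$, the value $r(x)$
reaches $8Aq_s$, and $\log(V/(Aq_s))=k+5$. If $x$ claims an interval of
length at least $Aq_s$ in Section \ref{secTok}, we are done by
(\ref{eqClaim}). Otherwise the conclusion of Lemma \ref{lemTok}$(ii)$
holds.

Put
\[
 \beta=\big\lceil\sqrt{\kappa\log\lambda}\,\big\rceil,\qquad
 B=2^\beta,\qquad J=\lceil\kappa/\beta\rceil .
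\]
Then $\log\lambda\leq\beta$, $J\log\lambda\leq2\beta$ and $B^J>L$. For
$0\leq j\leq J$ define
\[
 b_j=B^j\lfloor s/B^j\rfloor,\qquad e_j=\min\{L,\,b_j+2B^j\}.
\]
We have $b_0=s$, $e_0=s+2$, $b_J=0$, and $e_j\geq s+2$ for all $j$.

For $j<J$ we form machines as follows. Cut the levels at $L$ and at all
smaller levels that are congruent to $b_{j+1}$ modulo $2B^{j+1}$. For
consecutive cuts $b<e$, put
\[
 b'=b+(b_j-b_{j+1}),\qquad e'=\min\{L,\,b'+2B^j\}.
\]
If $b'\leq L-2$, then (\ref{eqLevels}) holds, since
$b_j-b_{j+1}\leq(B-1)B^j$. For all these pairs $(b,e)$ we use the
rearrangement with one and the same index, from Lemma \ref{lemPre} or
Lemma \ref{lemSand}. For the other pairs we leave the items in their
original containers and claim nothing. Lemma \ref{lemStack} turns this
into a consistent set of claims.

This set is determined by $n$, $N$, $j$, the index, the parity of
$b_{j+1}/B^{j+1}$, and the digit $(b_j-b_{j+1})/B^j<B$. So it has a
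description of $\beta+O(\log\lambda)=O(\beta)$ bits. Let $H$ be the
greatest length claimed for $x$ in any of these sets, or 0 if there is no
such claim.

Let $F_j$ be the quantity $F$ for the pair $(b_j,e_j)$. Let $G_j$ be the
quantity $G$ for $b=b_{j+1}$ and $b'=b_j$. Property (b) in \ref{parClock}
and Lemmas \ref{lemPre} and \ref{lemSand} give
\begin{align*}
 F_0&\leq q_s,\\
 G_j&\leq F_j+2\omega H,\\
 F_{j+1}&\leq\lambda^c\,(F_j+G_j+2n^2q_s+2H).
\end{align*}
By induction, $G_j\leq\lambda^{O(j+1)}(H+n^2q_s)$.

Let $T_j$ be the final total length of the level-$b_j$ tokens below $x$.
Each slot for level $b_{j+1}$ in such a token is either unused or holds a
token below $x$. Hence $T_j\leq T_{j+1}+G_j$. We have $T_0\geq Aq_s$ by
Lemma \ref{lemTok}$(ii)$, and $T_J=0$ because there are no tokens of level
0. Therefore
\[
 Aq_s\ \leq\ \sum_{j<J}G_j\ \leq\ 2^{O(\beta)}(H+n^2q_s).
\]
Since $\beta=O(\sqrt{\lambda\log\lambda})$, the factor $2^{O(\beta)}$ is at
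most $n$ for long $x$. With $A=n^4$ we conclude that
$H\geq Aq_s2^{-O(\beta)}$. Now (\ref{eqClaim}) yields
$\Km(x)\leq k+O(\beta)$, which is the assertion.\hfill$\Box$

\medskip
Together with Theorem \ref{thLog}, this separates the kinds of MDL from
each other.

\begin{Cor}
Both $\Delta_n(m,m')$ and $\Delta_n(m,\tilde\varrho)$ are
$(1+o(1))\log n$, whereas
$\Delta_n(\tilde\xi,m)=O(\sqrt{\log n\,\log\log n})$.
\end{Cor}

\section{Conclusions}\label{secC}

What a single description loses against the mixture depends on when it has
to be fixed. A two-part code commits to a complete computable measure, and
a tape machine commits to the output of a program before it uses any
extension of it. Both lose $\log n$ bits in the worst case, which is
asymptotically as much as encoding the length of the data separately.
Levin's machines may assign outputs in any order, and they lose only
$O(\sqrt{\log n\,\log\log n})$ bits. If $\KM(x)$ is polylogarithmic in
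$n$, the bound of Theorem \ref{thMain} is $O(\log\log n)$. It is of smaller
order than the classical $\log\KM(x)$ as soon as $\KM(x)$ grows faster
than every power of $\log n$.

We have not proved a lower bound matching Theorem \ref{thMain}, so the
exact order of $\Delta_n(M,m)$ is not determined here. The factor
$\sqrt{\log\log n}$ in our bound comes from the loss $\lambda^c$ in Lemma
\ref{lemSand}, and in particular from the number of rounds that Lemma
\ref{lemFill} needs to close the gaps in a reserved interval.

\begin{small}
\begin{thebibliography}{LMTY26}

\bibitem[Day11]{Day}
A.~R. Day. Increasing the gap between descriptional complexity and
algorithmic probability. {\em Trans. Amer. Math. Soc.}, 363:5577--5604,
2011.

\bibitem[G\'ac83]{Gacs}
P.~G\'acs. On the relation between descriptional complexity and
algorithmic probability. {\em Theoretical Computer Science}, 22:71--93,
1983.

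\bibitem[Hut06]{Hutter}
M.~Hutter. Sequential predictions based on algorithmic complexity.
{\em J. Comput. System Sci.}, 72:95--117, 2006.

\bibitem[Lev73]{Levin}
L.~A. Levin. On the notion of a random sequence.
{\em Soviet Math. Dokl.}, 14:1413--1416, 1973.

\bibitem[LMTY26]{LMTY}
Q.~Li, X.~Mao, S.-H. Teng, and G.~Yang. Prediction under imperfect
compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

\bibitem[LV97]{LV}
M.~Li and P.~M.~B. Vit\'anyi. {\em An Introduction to Kolmogorov
Complexity and Its Applications}. Springer, 2nd edition, 1997.

\bibitem[Mil20]{Milovanov}
A.~Milovanov. Predictions and algorithmic statistics for infinite
sequences. arXiv:2005.03467, 2020.

\bibitem[PH04]{PH04}
J.~Poland and M.~Hutter. Convergence of discrete MDL for sequential
prediction. In {\em Proc. COLT}, 2004. Numbering as in arXiv:cs/0404057.

\bibitem[PH05]{PH05}
J.~Poland and M.~Hutter. Asymptotics of discrete MDL for online
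prediction. {\em IEEE Trans. Inform. Theory}, 51:3780--3795, 2005.

\bibitem[Put63]{Putnam}
H.~Putnam. `Degree of confirmation' and inductive logic. In
{\em The Philosophy of Rudolf Carnap}, pages 761--783. Open Court, 1963.

\bibitem[SUV17]{SUV}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin. {\em Kolmogorov Complexity
and Algorithmic Randomness}. American Mathematical Society, 2017.

\bibitem[Vyu82]{Vyugin}
V.~V. V'yugin. The algebra of invariant properties of binary sequences.
{\em Problems of Information Transmission}, 18:147--161, 1982.

\end{thebibliography}
\end{small}

\end{document}
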